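# Instance-Optimal Revenue in Weakly Group-Strategyproof Multi-Unit Auctions from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the sale of $m$ identical units to $n$ independent bidders with decreasing marginal values. Each bidder's vector of marginal values has an unknown log-concave distribution. Let $W$ be the expected optimal social welfare, and let $W-\Delta$ be the best expected revenue of a truthful mechanism that knows the distribution. We show that $O(\log n)$ samples suffice to compute an obviously strategyproof, weakly group-strategyproof mechanism with expected revenue $W-O(\Delta\log(2W/\Delta))$. Thus, on every instance, the welfare that it fails to collect is within a logarithmic factor of what every truthful mechanism must give up. The number of samples depends neither on the supply nor on the accuracy attained. We also show that the logarithmic factor and the sample size are both nearly optimal.**

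## I. Introduction

Deferred-acceptance auctions [2], [3] are valued for two incentive properties: they are obviously strategyproof (OSP) [4] and weakly group-strategyproof (WGSP). These properties have a cost. With decreasing marginal values and no prior information, a WGSP mechanism cannot approximate the optimal welfare within a factor better than $\sqrt2$ [3]. See [5] for randomized OSP mechanisms.

Fotakis, Soumalias and Patsilinakos [1] proposed using samples to bring even the *revenue* of a WGSP mechanism close to the optimal welfare $W$. Their unit bundling class $\mathcal{UB}$ reserves a fixed bundle for each bidder and posts a price for it. Their main result [1, Theorem 6.1] assumes independent sub-Gaussian marginal values, whose means $\mu_j$ and parameters $\sigma_j$ are ordered in the same way. It states that, with probability $1-\delta$ over $N$ samples, the revenue falls short of $W$ by at most

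$$\begin{aligned}&\sum_{j=1}^m\Big(\mu_{m+j}-\mu_{m+1-j}+\sigma_{m+j}\sqrt{2\log((n-1)m)}+\sigma_1\sqrt{2\log m}\Big)^+\\&\quad+\sum_{i=1}^n(3B_i)^{1/3}\widetilde\sigma_i^{2/3}+O\Big(U\sqrt{n\log(nm)/N}+U\sqrt{\ln(1/\delta)/N}\Big).\end{aligned}\tag{1}$$

Here $B_i$ and $\widetilde\sigma_i$ are the mean and standard deviation of bidder $i$'s bundle value, and $U$ is the largest possible revenue.

This bound has two weaknesses. Its last term needs about $n\log(nm)/\epsilon^2$ samples to fall below $\epsilon U$. Its other terms can be far larger than the loss that incentives force. For one unit and $n$ bidders uniform on $[0,1]$, no mechanism in $\mathcal{UB}$ earns more than $1/4$, while the second-price auction comes within $1/(n+1)$ of $W$.

We replace (1) by

$$O\big(\Delta\log(2W/\Delta)\big),\tag{2}$$

where $\Delta$ is the smallest loss of *any* truthful mechanism on the given instance. We use only $O(\log(2n/\delta))$ samples (Theorem 6.3). In particular, whenever some truthful mechanism collects a $1-\epsilon$ fraction of the welfare, ours collects a $1-O(\epsilon\log(2/\epsilon))$ fraction. In the example above it earns $1-O(\log n/n)$.

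To our knowledge, no guarantee of this kind was known for several bidders sharing a limited supply, even with a known distribution. The closest results fall into three groups.

- Algorithms that learn nearly optimal revenue, or a constant fraction of it for multi-parameter bidders, use polynomially many samples [6], [7], [8]. For a $(1-\epsilon)$-approximation, a number linear in $n$ is necessary even with one item [6].
- Recent single-sample results concern welfare. They obtain a $1-\epsilon$ fraction when every bidder is small relative to the supply [9], and one half for XOS valuations [10].
- For one buyer, bundling and two-part tariffs extract almost all of a concentrated surplus [11], [12], and [13] determines the optimal asymptotic rate as the seller's information becomes precise. Pricing from samples is compared with the mean value in [14]. Huang [15] relates the loss of a truthful mechanism to the fluctuation of the total value, for an additive buyer with independent items.

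### A. The setting

Bidders are independent but need not be identically distributed. Each bidder's vector of marginal values is log-concave, and its coordinates may be correlated. Examples are:

- the model of [1], whenever the marginal values have log-concave laws;
- any Gaussian vector conditioned on being nonnegative and decreasing;
- i.i.d. uniform or exponential values sorted in decreasing order.

We assume no bound on values or demands, and no relation between means and variances.

Log-concavity and sub-Gaussianity are incomparable assumptions. Some assumption on shape is needed, since (2) cannot be learned for all bounded distributions (Proposition 7.3). Like (1), the bound (2) is additive, and it is informative when most of the welfare can be extracted. We do not optimize constants.

### B. The main ideas

The proof has two parts, linked by a quantity $\tau$ that sums the bidders' individual influences on the optimal welfare.

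The first part shows that every truthful mechanism loses $\Omega(\tau)$. We divide its inefficiency among the bidders. We then use the localization method of Lovász and Simonovits [17] to reduce each bidder's type space to a segment.

The second part builds a mechanism that loses $O(\tau\log(2+W/\tau))$. We start from the posted bundles of [1], but their sizes need not sum to $m$. The difference is settled at a common unit price, at which bidders enlarge or shrink their bundles. As in [20], the starting point for this price is a threshold taken from a sample. Log-concavity lets us extrapolate from events of constant probability to very rare events, which is why the sample size is independent of the accuracy.

## II. Preliminaries

Bidder $i$ has marginal values $v_{i,1}\ge\dots\ge v_{i,m}\ge0$, and value $v_i(k)=\sum_{j\le k}v_{i,j}$ for $k$ units. The profile $v$ is drawn from $F=F_1\times\dots\times F_n$. We write $\bar v_i(k)=\mathbb E\,v_i(k)$ and $\operatorname{dev}(X)=\mathbb E|X-\mathbb EX|$. The operator $\mathbb E_i$ averages over $v_i$ only.

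The optimal welfare $\mathrm{SW}(v)$ is the sum of the $m$ largest marginal values, with ties broken lexicographically. Let $a_i(v)$ be the number of these that belong to bidder $i$, and let $q(v)$ be the smallest of them. Let $\mathrm{SW}_{-i}(k)$ be the optimal welfare of the other bidders from at most $k$ units. It is concave in $k$. The cost of forcing bidder $i$ to receive $k$ units is

$$\ell_i(k)=\mathrm{SW}(v)-v_i(k)-\mathrm{SW}_{-i}(m-k)\ \ge 0 .$$

Put $W=\mathbb E\,\mathrm{SW}$ and

$$\tau=\sum_{i=1}^n\mathbb E\,|\mathrm{SW}-\mathbb E_i\mathrm{SW}| .$$

This is an $L^1$ version of the Efron–Stein sum. By independence, $\mathrm{SW}-W=\sum_i\mathbb E[\mathrm{SW}-\mathbb E_i\mathrm{SW}\mid v_1,\dots,v_i]$, so

$$\operatorname{dev}(\mathrm{SW})\le\tau.\tag{3}$$

We call a possibly randomized mechanism *truthful* if, for all reports of the others, a true report maximizes a bidder's expected utility and makes it nonnegative. The *loss* of a mechanism $\mathcal M$ is $W-\mathrm{Rev}_F(\mathcal M)$. It equals the bidders' total expected utility plus the *inefficiency*, which is $W$ minus the expected welfare of $\mathcal M$. Let $\Delta\in[0,W]$ be the infimum of the loss over truthful mechanisms. Expressions such as (2) are read as $0$ when $\Delta=0$.

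A probability measure $\mu$ is *log-concave* if $\mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}$ for all compact $A,B$ and $\lambda\in(0,1)$. Except in Proposition 7.3, every $F_i$ is log-concave. We use the following standard facts [16].

- Log-concave measures have convex support and finite moments.
- They are preserved by affine maps and by conditioning on convex sets.
- On the line, they are point masses or have log-concave densities.
- If $L$ is convex, then $t\mapsto\mu(L\le t)$ is log-concave.

**Lemma 2.1:** Let $X$ be a real log-concave variable with $\Pr[a\le X\le a+w]\ge\omega>0$. For every integer $j\ge0$, both $\Pr[X<a-jw]$ and $\Pr[X>a+w+jw]$ are at most $(1-\omega)^j$. If $a=0$, then $\mathbb E|X|\le3w/\omega$.

*Proof.* The claim is clear for a point mass. Otherwise the distribution function $\Psi$ is continuous and log-concave, and $\Psi(a)/\Psi(a+w)\le1-\omega$. Hence $\Psi(a-jw)\le(1-\omega)^j$. The upper tail is symmetric, and summing the tails gives the last claim. □

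**Theorem 2.2 (Localization [17], in the form of [18]):** Let $\varphi,\psi$ be continuous on a compact convex set $K\subset\mathbb R^d$. Suppose that $\int\varphi\,d\nu\ge0$ implies $\int\psi\,d\nu\ge0$ for every log-concave probability measure $\nu$ supported on a point or a segment of $K$. Then the implication holds for every log-concave probability measure on $K$.

**Theorem 2.3 (Dvoretzky–Kiefer–Wolfowitz [19]):** With probability at least $1-2e^{-2N\eta^2}$, the empirical distribution function of $N$ i.i.d. real variables is uniformly within $\eta$ of the true one.

## III. Bounding the Difference Between Welfare and Optimal Revenue

This section is the first part of the proof. We begin by dividing the inefficiency of an allocation among the bidders.

**Lemma 3.1:** For every profile $v$ and every feasible allocation $x$,
$$\sum_i\ell_i(x_i)\le2\Big(\mathrm{SW}(v)-\sum_iv_i(x_i)\Big).$$

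*Proof.* Identify an allocation with the set of pairs $(i,j)$ whose marginal values it serves. Let $A^*$ be the set of $a(v)$. Let $A$ be the set of $x$, padded to size $m$ with dummy elements of value zero.

Match $A^*\setminus A$ bijectively with $A\setminus A^*$. In each matched pair the element of $A^*$ is at least as valuable, and the differences sum to $\mathrm{SW}(v)-\sum_iv_i(x_i)$.

Starting from $A^*$, exchange exactly the pairs that involve bidder $i$. He is left with his first $x_i$ units, so $\ell_i(x_i)$ is at most the sum of the differences of these pairs. Each pair involves at most two bidders. □

**Lemma 3.2:** Let $\nu$ be a log-concave probability measure on a bounded interval. Let $G:\mathbb R\to\mathbb R$ be a maximum of finitely many affine functions. Suppose that $u,h\ge0$ satisfy

$$u(y)+h(z)\ge G(z)-G\big(z-\lambda(y-z)\big)\tag{4}$$

for all $y,z$ in the support and all $\lambda\in[0,1]$. Then $\mathbb E_\nu(G-\mathbb E_\nu G)^+\le256\,\mathbb E_\nu(u+h)$.

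*Proof.* We may assume that $\nu$ has a density $f$. Let $Q(s)$ be the point with upper tail mass $s$, let $I(s)=f(Q(s))$, and let $z_0=Q(1/2)$. Then $Q'=-1/I$. Also $I$ is concave, because $I'=-(\log f)'\circ Q$ is nonincreasing (see [21]). Consequently

$$(s/\theta)I(\theta)\le I(s)\le2I(\theta)\qquad(0<s\le\theta\le1/2).$$

Take $s$ uniform on $(0,1)$, and put $z=Q(s)$, $y=Q(s/2)$ and $d=y-z$. Then $z\sim\nu$ and $\mathbb E\,u(y)\le2\mathbb E_\nu u$.

We claim that every hinge $g(t)=(t-c)^+$ satisfies

$$\mathbb E|g(z)-g(z_0)|\le64\,\mathbb E[g(z)-g(z-d)].\tag{5}$$

Note that $g(z)-g(z-d)=\min\{(z-c)^+,d\}$. If $c$ is at or above the top of the support, both sides vanish.

If $c=Q(\theta)$ with $\theta\le1/2$, the left side equals $\int_0^\theta s/I(s)\,ds\le\theta^2/I(\theta)$. For $s\le\theta/2$, both $z-c$ and $d$ are at least $s/(4I(\theta))$. So the expectation on the right is at least $\theta^2/(32I(\theta))$.

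If $c<z_0$, the expectation on the right is at least its value at $c=z_0$, hence at least $1/(128I(1/2))$. The left side is at most $\mathbb E|z-z_0|$, which is at most $1/(2I(1/2))$ by the previous estimate and its mirror image. This proves (5).

Write $G=G_++G_-$, where $G_+'=\max\{G',0\}$. On any bounded interval, $G_+$ is a constant plus a nonnegative combination of hinges, so it satisfies (5). By convexity and (4),

$$G_+(z)-G_+(z-d)=\max_{\lambda\in[0,1]}\big[G(z)-G(z-\lambda d)\big]\le u(y)+h(z).$$

Therefore $\mathbb E_\nu|G_+-G_+(z_0)|\le128\,\mathbb E_\nu(u+h)$. By reflection, the same holds for $G_-$. Finally, $\mathbb E_\nu(G-\mathbb E_\nu G)^+=\operatorname{dev}(G)/2\le\mathbb E_\nu|G-G(z_0)|$. □

**Theorem 3.3:** Every truthful mechanism has loss at least $\tau/1024$. Thus $\tau\le1024\Delta$.

*Proof.* Fix $i$ and $v_{-i}$. Represent bidder $i$'s type by $z=(v_i(1),\dots,v_i(m))$, with $z(0)=0$, and let $K$ be its support. On all of $\mathbb R^m$, define the convex function

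$$G(z)=\max_{0\le k\le m}\big[z(k)+\mathrm{SW}_{-i}(m-k)\big].$$

For $z\in K$, let $k_z$ be the random quantity that the bidder receives, let $u(z)\ge0$ be his expected utility, and let $h(z)=\mathbb E\,\ell_i(k_z)$.

For $y,z\in K$, put $D=\mathbb E[y(k_z)-z(k_z)]$. Truthfulness gives $u(y)\ge u(z)+D$. Hence $u$ is Lipschitz, and $\lambda D\le u(y)$ for all $\lambda\in[0,1]$. Using $k_z$ in the maximum that defines $G$ gives

$$G(z-\lambda(y-z))\ge G(z)-h(z)-\lambda D .$$

So (4) holds on $K$. It remains true if we replace $h$ by

$$h^*(z)=\sup_{y\in K,\ \lambda\in[0,1]}\big[G(z)-G(z-\lambda(y-z))-u(y)\big]^+\le h(z).$$

The function $h^*$ is continuous, being a finite supremum of uniformly Lipschitz functions.

Condition the type on a large closed ball, and let $t$ be the resulting mean of $G$. Apply Theorem 2.2 with

$$\varphi=t-G,\qquad\psi=256(u+h^*)-(G-t)^+ .$$

Its hypothesis follows from Lemma 3.2, since $\mathbb E_\nu G\le t$ implies $(G-t)^+\le(G-\mathbb E_\nu G)^+$. Letting the ball grow, we obtain

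$$\mathbb E_i|\mathrm{SW}-\mathbb E_i\mathrm{SW}|\le512\,\mathbb E_i(u+h).$$

Average over $v_{-i}$ and sum over $i$. The $u$ terms give the total utility. By Lemma 3.1, the $h$ terms give at most twice the inefficiency. □

## IV. Submodular Bidders - Adjustable Bundling

We now define the mechanism class and bound its revenue.

A *plan* consists of bundle sizes $x\in\{0,\dots,m\}^n$, bundle prices $b_i\ge0$ and a unit price $p$. Write $m-\sum_ix_i=\zeta R$, with $R\ge0$ and $\zeta\in\{1,-1\}$. If $\zeta=1$ there are $R$ spare units. If $\zeta=-1$ the supply is overbooked by $R$ units, and we require $p\ge0$.

For $r\ge1$, the *step* $(i,r)$ from $x$ changes bidder $i$'s quantity from $x_i+\zeta(r-1)$ to $x_i+\zeta r$. It exists if the latter lies in $\{0,\dots,m\}$. Its *gain at price $p$* is

$$g_{i,r}=v_i(x_i+\zeta r)-v_i(x_i+\zeta(r-1))-\zeta p .$$

For either sign, each gain is log-concave, and a bidder's gains are nonincreasing in $r$.

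**Algorithm 1** Adjustable Bundling Mechanism

1. If $\zeta=1$, replace $p$ by $p^+$. If $\zeta=-1$, then while $R>0$ and some $i$ has $b_i<px_i$, multiply $b_i$ by $(x_i-1)/x_i$ and decrease both $x_i$ and $R$ by one.
2. Set a counter $\rho=R$, and visit the bidders in order.
3. Offer bidder $i$ the quantities $x_i+\zeta r$ at prices $b_i+\zeta pr$, for $0\le r\le\rho$. Omit quantities that are negative or exceed the unsold stock. He may also decline, receiving and paying nothing.
4. If he chooses $r$, subtract $r$ from $\rho$. If he declines and $\zeta=-1$, subtract $\min\{\rho,x_i\}$.

Ties are resolved in favor of accepting, and then in favor of larger $r$. Line 1 makes all offered prices nonnegative. For $R=0$ we recover unit bundling.

The mechanism is deterministic and ex post individually rational. It is OSP, because each bidder moves once and that move determines his outcome. It is WGSP, because the first member of a coalition faces a menu that the coalition cannot affect, so he cannot strictly gain.

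**Lemma 4.1:** Let $0<\gamma\le1/4$, let $\kappa\ge0$, and put $Z_i=(b_i-v_i(x_i))^+$. Suppose that

(a) $\Pr[Z_i>0]\le\gamma$ for every $i$.

If $R>0$, suppose also that

(b) $\sum_i\mathbb EZ_i\le2\gamma\kappa R$, and

(c) with probability at least $1-\gamma$, at least $R$ steps have gain at least $\kappa$ at price $p$.

Then the expected revenue is at least

$$\sum_ib_i+\zeta pR-3\gamma\Big(\sum_ib_i+\mathbf 1[\zeta=1]\,p^+R\Big).$$

*Proof.* If $R=0$ or $\zeta=1$, the stock restriction never binds, and every bidder with $Z_i=0$ accepts. The bundle prices then contribute at least $(1-\gamma)\sum_ib_i$. This settles the case $R=0$, and the case $\zeta=1$ with $p\le0$. In the remaining cases, let $D_i$ count bidder $i$'s steps of gain at least $\kappa$.

*Spare units, $p>0$.* Let $\rho^*$ be the final counter. It suffices to show that $\mathbb E\rho^*\le3\gamma R$.

Suppose that $\sum_iD_i\ge R$ and $\rho^*>0$. No bidder exhausted the counter, so every bidder who accepted chose $r\ge D_i$. A bidder who declined at counter value $\rho$ has $\kappa\min\{\rho,D_i\}<Z_i$.

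If some declining bidder had $\rho\le D_i$, then $\kappa\rho^*\le Z_i$. Otherwise every declining bidder has $\kappa D_i\le Z_i$, and $\rho^*$ is at most the sum of their $D_i$. In both cases $\kappa\rho^*\le\sum_iZ_i$.

For $\kappa>0$, conditions (b) and (c) now give $\mathbb E\rho^*\le3\gamma R$. For $\kappa=0$, condition (b) says that almost surely nobody declines, so $\mathbb E\rho^*\le\gamma R$.

*Overbooking.* Each iteration of line 1 increases $\Pi=\sum_ib_i-pR$ and does not increase $\sum_ib_i$. It preserves (a) by concavity of $v_i$. It preserves (c) because it removes one step and lowers $R$ by one. We do not use (b) in this case, so we may assume that line 1 is complete.

Suppose that $\sum_iD_i\ge R$, and first run the mechanism without the stock restriction. Each bidder lowers the counter by at least $\min\{\rho,D_i\}$, so the counter reaches zero. Hence at most $\sum_ix_i-R=m$ units are sold, and the actual run is the same.

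On this event the revenue is at least $\Pi-\sum_ib_i\mathbf 1[Z_i>0]$, and otherwise it is nonnegative. Since $\Pi\le\sum_ib_i$, the expected revenue is at least $\Pi-2\gamma\sum_ib_i$. □

## V. Choosing the Bundles and Clearing the Market

This section contains the structural facts for the second part of the proof.

### A. Bundle sizes from a reference profile

The first lemma says that a restriction which is harmless with constant probability is also cheap in expectation. It is a variant of Borell's tail argument [16].

**Lemma 5.1:** Let $L\le G$ be convex Lipschitz functions of a log-concave vector, with $\Pr[L=G]\ge1/4$. Then $\mathbb E(G-L)\le120\operatorname{dev}(G)$.

*Proof.* Assume $\mathbb EG=0$ and take any $d>\operatorname{dev}(G)$. The positive and negative parts of $G$ each have mean below $d/2$. By Markov's inequality,

$$\Pr[L\le8d]\ge\tfrac{15}{16},\qquad\Pr[L\le-8d]\le\tfrac34+\tfrac1{16}=\tfrac{13}{16}.$$

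The distribution function of $L$ is log-concave, so $\Pr[L\le-8d-t]\le(13/15)^{t/(16d)}$ for $t\ge0$. Integrating gives $-\mathbb EL\le8d+16d/\ln(15/13)\le120d$. □

Given a profile $s$, call a quantity $k$ *central* for bidder $i$ if

$$\Pr_{v_i}[a_i(v_i,s_{-i})\le k]\ge\tfrac14\quad\text{and}\quad\Pr_{v_i}[a_i(v_i,s_{-i})\ge k]\ge\tfrac14 .$$

This notion depends only on $s_{-i}$.

**Lemma 5.2:** With probability at least $1/4$, a profile $s\sim F$ is *good* in the following sense. For $q=q(s)$ and every vector $y$ of central quantities:

(a) $\Pr_v[q(v)\ge q]\ge1/4$ and $\Pr_v[q(v)\le q]\ge1/4$;

(b) $\sum_i\operatorname{dev}(v_i(y_i))=O(\tau)$;

(c) $\big|\sum_i\bar v_i(y_i)+q(m-\sum_iy_i)-W\big|=O(\tau)$;

(d) $q\,|m-\sum_iy_i|=O(W)$.

*Proof.* Fix $i$ and $s_{-i}$, and let $k^-$ and $k^+$ be the smallest and largest central quantities. Put

$$f(k)=v_i(k)+\mathrm{SW}_{-i}(m-k),\qquad L^-=\max_{k\le k^-}f(k),\qquad L^+=\max_{k\ge k^+}f(k).$$

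Each of $L^-$ and $L^+$ is convex in $v_i$ and equals $\mathrm{SW}$ with probability at least $1/4$. By Lemma 5.1, the variable $\Lambda_i=2\,\mathrm{SW}-L^--L^+$ satisfies

$$\mathbb E_i\Lambda_i\le240\,\mathbb E_i|\mathrm{SW}-\mathbb E_i\mathrm{SW}| .$$

Since $f$ is concave, every central $k$ has $f(k)\ge\min\{L^-,L^+\}$, and so $\ell_i(k)\le\Lambda_i$. Moreover,

$$v_i(k)-\bar v_i(k)=(\mathrm{SW}-\mathbb E_i\mathrm{SW})-\ell_i(k)+\mathbb E_i\ell_i(k).\tag{6}$$

Thus, for all central $k$, both $\ell_i(k)$ and $|v_i(k)-\bar v_i(k)|$ are bounded by

$$\xi_i=|\mathrm{SW}-\mathbb E_i\mathrm{SW}|+\Lambda_i+\mathbb E_i\Lambda_i .$$

Regard $\xi_i$ as a function of the whole profile, and put $\Xi=|\mathrm{SW}-W|+\sum_i(2\xi_i+\mathbb E_i\xi_i)$. By (3) and the bound on $\Lambda_i$, we have $\mathbb E\,\Xi=O(\tau)$.

Condition (a) holds with probability at least $1/2$. By Markov's inequality, each of the conditions

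$$\Xi(s)\le8\,\mathbb E\,\Xi,\qquad\sum_i\mathbb E_i\,a_i(v_i,s_{-i})\le8m$$

fails with probability at most $1/8$. Suppose that all three hold. Then (b) follows from $\operatorname{dev}(v_i(y_i))\le\mathbb E_i\xi_i$.

For (c), evaluate everything at $s$ and put $U_i=\max_k[s_i(k)-qk]$. Then

$$\mathrm{SW}(s)=qm+\sum_jU_j,\qquad\mathrm{SW}_{-i}(m-y_i)\le q(m-y_i)+\sum_{j\ne i}U_j .$$

Hence $0\le U_i-(s_i(y_i)-qy_i)\le\ell_i(y_i)\le\xi_i$. Sum over $i$ and replace $s_i(y_i)$ by $\bar v_i(y_i)$. This bounds the left side of (c) by $\Xi(s)$.

For (d), centrality gives $y_i\le4\,\mathbb E_ia_i(v_i,s_{-i})$, so $|m-\sum_iy_i|\le32m$. Also $qm\le\mathrm{SW}(s)\le W+O(\tau)$, which is $O(W)$ by Theorem 3.3. □

### B. Clearing the market with high probability

**Lemma 5.3:** Let $R\ge1$ be an integer and let $w\ge0$. Let the variables $g_{i,r}$ be log-concave, nonincreasing in $r$, and independent across bidders. Suppose there are numbers $\omega_{i,r}\ge0$, vanishing for $r>R$, such that

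$$\omega_{i,r}\le\min\big\{\tfrac1{100},\ \Pr[0\le g_{i,r}\le w]\big\},\qquad\sum_{i,r}\omega_{i,r}\ge\frac R{12}.$$

Then for every integer $J\ge1$, with probability at least $1-2^{-J}$, at least $R$ of the $g_{i,r}$ are at least $-100Jw$.

*Proof.* Define independent variables $Y_i\in\{0,\dots,R\}$ by

$$\Pr[Y_i<r]=\min_{r'\ge r}(1-\omega_{i,r'})^{100}\qquad(r\ge1),$$

taking $\omega_{i,r}=0$ where $g_{i,r}$ is undefined. Let $Y=\sum_iY_i$.

For $\omega\le1/100$ we have $1-(1-\omega)^{100}\ge50\omega$, so $\mathbb EY\ge4R$. Also $\operatorname{Var}Y\le R\,\mathbb EY$. Chebyshev's inequality gives

$$\Pr[Y<R]\le\frac{R\,\mathbb EY}{(\mathbb EY-R)^2}\le\frac49 .$$

Let $D_i$ count the $r$ with $g_{i,r}\ge-100Jw$. Monotonicity and Lemma 2.1 give

$$\Pr[D_i<r]\le\min_{r'\ge r}(1-\omega_{i,r'})^{100J}=\Pr[Y_i<r]^J .$$

So $D_i$ stochastically dominates the maximum of $J$ independent copies of $Y_i$. A sum of maxima is at least the maximum of the sums. By independence, $\sum_iD_i$ therefore dominates the maximum of $J$ independent copies of $Y$. □

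## VI. Learning the Mechanism and Combining the Two Parts

The learner builds one plan from each of several reference profiles. It gives each plan a score, which will be a lower bound on its revenue, and keeps the best.

**Algorithm 2** Learning an Adjustable Bundling Mechanism

Draw four independent batches of $N$ profiles. For each $s$ in the first batch, do the following.

1. Put $q=q(s)$. Let $y_i$ be the $\lceil N/2\rceil$-th smallest value of $a_i(v_i,s_{-i})$ over $v$ in the second batch. Write $m-\sum_iy_i=\zeta R_0$, with $R_0\ge0$ and $\zeta=\pm1$.
2. Consider the steps from $y$ and their gains at price $q$. If a profile $v$ has at least $R_0$ nonnegative gains, let $A(v)$ be the $R_0$ steps of largest gain, with lexicographic tie-breaking, and let $S(v)$ be their total gain. Otherwise put $A(v)=\emptyset$ and $S(v)=\infty$.
3. Let $\widehat S$ be the $\lceil N/5\rceil$-th smallest value of $S$ in the third batch. Discard $s$ if $\widehat S=\infty$.
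4. Call a step *frequent* if it lies in $A(v)$ for at least $N/200$ profiles of the third batch. Apply the frequent steps to $y$ in lexicographic order, stopping if $R_0$ have been applied. Call the result $x$, and let $R=|m-\sum_ix_i|$.
5. Let $\alpha_i$ and $\beta_i$ be the $\lceil N/5\rceil$-th smallest and $\lceil N/5\rceil$-th largest values of $v_i(x_i)$ in the fourth batch. Put
$$w_i=\beta_i-\alpha_i,\qquad H=\sum_iw_i+200\widehat S,\qquad V=\sum_i\alpha_i+qR .$$
Let $J=\lceil\log_2(4+V/H)\rceil$, or $J=2$ if $H=0$.
6. Form the plan with sizes $x$, bundle prices $b_i=(\alpha_i-Jw_i)^+$ and unit price $p=q-\zeta JH/R$ (with $p=q$ if $R=0$). Its score is
$$\Phi=\sum_i\alpha_i+\zeta qR-(2J+3)H .$$

Return Algorithm 1 for a plan of highest score, or for an arbitrary plan if every $s$ was discarded.

Each $A(v)$ contains an initial segment of every bidder's steps. So the frequent steps also form initial segments, and line 4 is well defined.

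Call the sample *accurate* if, for every $s$, the empirical distribution functions of the following variables are uniformly within $1/400$ of the true ones:

- each $a_i(\cdot,s_{-i})$, in the second batch;
- $S$, and each bidder's number of steps in $A$, in the third batch;
- each $v_i(x_i)$, in the fourth batch.

Each of these variables is defined using earlier batches only. By Theorem 2.3, the sample is inaccurate with probability at most $2N(3n+1)e^{-N/80000}$.

**Lemma 6.1:** On an accurate sample, every plan has expected revenue at least its score.

*Proof.* We verify Lemma 4.1 with $\gamma=2^{-J}$. Accuracy gives $\Pr[\alpha_i\le v_i(x_i)\le\beta_i]\ge1/2$. By Lemma 2.1,

$$\Pr[Z_i>0]\le\gamma,\qquad\mathbb EZ_i\le w_i\sum_{j\ge J}2^{-j}=2\gamma w_i .$$

This gives (a). If $R>0$, it also gives (b) with $\kappa=\sum_iw_i/R$.

For (c), suppose $R>0$. Then all frequent steps were applied, and there were $R_0-R$ of them. The remaining steps are exactly the steps from $x$. By accuracy, each of them lies in $A(v)$ with probability at most $1/100$.

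The event $S(v)\le\widehat S$ has probability at least $1/6$. On this event $A(v)$ contains at least $R$ remaining steps. Select the best $R$ of them, with the same tie-breaking. They form initial segments, so each has index at most $R$ when counted from $x$. Their gains at price $q$ are nonnegative and sum to at most $\widehat S$. Hence at least $R/2$ of them have gain at most $w=2\widehat S/R$.

For a remaining step $e$, let $\omega_e$ be the probability that $S(v)\le\widehat S$, that $e$ is selected, and that its gain is at most $w$. These numbers satisfy the hypotheses of Lemma 5.3. So, with probability at least $1-\gamma$, at least $R$ steps have gain at least $-200J\widehat S/R$ at price $q$. Passing to price $p$ adds $JH/R\ge200J\widehat S/R+\kappa$ to every gain. This proves (c).

We have $\alpha_i-Jw_i\le b_i\le\alpha_i$, and $p^+\le q$ when $\zeta=1$. Lemma 4.1 therefore gives revenue at least

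$$\sum_i\alpha_i+\zeta qR-2JH-3\cdot2^{-J}V .$$

If $H>0$, then $2^{-J}V\le H$ and we are done. If $H=0$, the plan does not depend on $J$, and the argument applies to every $J\ge2$. Let $J\to\infty$. □

**Lemma 6.2:** On an accurate sample, a good profile $s$ is not discarded, and its plan has score at least $W-O(\tau\log(2+W/\tau))$.

*Proof.* By accuracy the $y_i$ are central, so Lemma 5.2 applies.

If $\zeta=1$ and $q(v)\ge q$, at least $R_0$ marginal values outside the bundles $y$ are at least $q$. If $\zeta=-1$ and $q(v)\le q$, at least $R_0$ marginal values inside the bundles are at most $q$. In both cases Lemma 5.2(a) gives $\Pr[S<\infty]\ge1/4$.

When $S(v)<\infty$, applying $A(v)$ to $y$ gives a feasible allocation. Hence

$$0\le S(v)\le\mathrm{SW}(v)-\sum_iv_i(y_i)-\zeta qR_0 .$$

By (3) and Lemma 5.2(b),(c), the number $T=\mathbb E[S;\,S<\infty]$ is $O(\tau)$. Markov's inequality gives $\Pr[S\le40T]\ge1/4-1/40$. By accuracy, $\widehat S\le40T=O(\tau)$.

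Next we bound the effect of line 4. For a step $e$ with gain $g_e$ at price $q$, let $t_e=\mathbb E[g_e;\,e\in A(v)]\ge0$. Then $\sum_et_e=T$. A frequent step has $\Pr[e\in A(v)]\ge1/400$, so Markov's inequality gives

$$\Pr[0\le g_e\le800t_e]\ge1/800 .$$

By Lemma 2.1, $\mathbb E|g_e|=O(t_e)$. The sum of $\mathbb E|g_e|$ over the applied steps is thus $O(\tau)$.

Applying step $e$ adds $\zeta q+g_e$ to one bundle value. So Lemma 5.2(b),(c) yield

$$\sum_i\operatorname{dev}(v_i(x_i))=O(\tau),\qquad\Big|\sum_i\bar v_i(x_i)+\zeta qR-W\Big|=O(\tau).$$

Both $\Pr[v_i(x_i)\le\alpha_i]$ and $\Pr[v_i(x_i)\ge\beta_i]$ are at least $1/6$, and $\alpha_i\le\beta_i$. By Markov's inequality, $\alpha_i$ and $\beta_i$ lie within $3\operatorname{dev}(v_i(x_i))$ of $\bar v_i(x_i)$. It follows that

$$H=O(\tau),\qquad\Big|\sum_i\alpha_i+\zeta qR-W\Big|=O(\tau).$$

Since $R\le R_0$ and $\tau=O(W)$, Lemma 5.2(d) now gives $V=O(W)$. Finally, $JH\le H\log_2(8+2V/H)$, and this expression is increasing in both $H$ and $V$. □

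**Theorem 6.3:** Let the bidders be independent, with log-concave distributions over decreasing marginal values, and let $\delta\in(0,1)$. Using $O(\log(2n/\delta))$ samples and polynomially many arithmetic operations, Algorithm 2 returns a deterministic, ex post individually rational, OSP and WGSP mechanism $\mathcal M$ with nonnegative payments. With probability at least $1-\delta$ over the samples,

$$W-\mathrm{Rev}_F(\mathcal M)=O\Big(\tau\log\big(2+\tfrac W\tau\big)\Big)=O\Big(\Delta\log\frac{2W}\Delta\Big).$$

All implied constants are absolute.

*Proof.* The incentive properties were shown in Section IV. By Lemma 5.2, the first batch contains no good profile with probability at most $(3/4)^N$. So for a suitable $N=O(\log(2n/\delta))$, with probability at least $1-\delta$, the sample is accurate and contains a good profile.

On this event, Lemma 6.2 bounds the highest score from below, and Lemma 6.1 shows that the returned mechanism earns at least that score. This is the first bound. The second follows from Theorem 3.3 and the monotonicity of $t\log(2+W/t)$. □

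*Remark:* The bound can be expressed in the parameters of (1). For any fixed feasible allocation $x$, let $\Gamma=W-\sum_i\bar v_i(x_i)$, and let $\widetilde\sigma_i$ be the standard deviation of $v_i(x_i)$. Identity (6) holds for every fixed $k$, so with Lemma 3.1 it gives $\tau\le4\Gamma+\sum_i\widetilde\sigma_i$. The first sum in (1) is the estimate of [1] for $\Gamma$ at the best $x$. The uniform example shows that $\tau$ can be smaller than $\Gamma$ by a factor of order $n$.

*Remark 2:* When $U<\infty$ and samples are plentiful, one learner can have both guarantees. Compare our mechanism with that of [1] on $N$ fresh samples. Switch to theirs only if its empirical advantage exceeds $2U\sqrt{\ln(4/\delta)/(2N)}$. Both revenues lie in $[0,U]$. By Hoeffding's inequality, with probability $1-\delta$ the result is no worse than ours, and is within $O(U\sqrt{\ln(4/\delta)/N})$ of theirs.

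## VII. Lower Bounds - Few Samples

In this section the learner may be randomized, and may return any mechanism that is truthful on all valuations. For a bidder who wants one unit, let $\pi(t)$ be his probability of being served at value $t$. Truthfulness makes $\pi$ nondecreasing, and gives him utility at least $(t'-t)\pi(t)$ at every value $t'>t$.

We first show that, for fixed $n$ and $\delta$, the logarithm in Theorem 6.3 is optimal among learners whose sample size does not depend on the distribution.

**Theorem 7.1:** For every learner using $N$ samples, there are log-concave instances with $n=m=1$ and arbitrarily large $W/\Delta$ on which, with probability at least $1/3$, its loss is
$$\Omega\left(\frac{\Delta\log(W/\Delta)}{\log(4N)}\right).$$

*Proof.* Put $t=\ln(4N)$, and let $B$ be large in terms of $N$. For $c\in\{t,B\}$, let $F_c$ be the law of $B-z$, where $z$ is a standard exponential variable conditioned on $z\le c$.

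The prices $B-t$ and $B-\ln B$ show that $\Delta(F_t)\le t$ and $\Delta(F_B)\le\ln B+1$. By Theorem 3.3, both are $\Omega(1)$. So $\log(W/\Delta)=\Theta(\log B)$ in both instances.

Suppose that on each instance the loss is at most $\Delta\ln B/(8t)$ with probability at least $2/3$. The two sample distributions are at total variation distance at most $Ne^{-t}=1/4$. Hence a single mechanism meets both bounds.

Let $z_0=\frac12\ln B$. If $\pi(B-z_0)<1/2$, its inefficiency on $F_B$ is $\Omega(Be^{-z_0})=\Omega(\sqrt B)$, while the allowed loss is $O(\log^2B)$. Otherwise every type of $F_t$ has utility at least $(z_0-t)/2$, while the allowed loss is at most $(\ln B)/8$. Both cases are impossible for large $B$. □

Next, the sample size is optimal up to a factor $O(\log\log n)$. In particular, no one-sample or two-sample version of Theorem 6.3 exists.

**Theorem 7.2:** Fix $C>0$ and let $n$ be large. No learner with $N\le\ln n/(5\ln\ln n)$ samples has loss at most $C\Delta\log(2W/\Delta)$ with probability $2/3$ on every log-concave instance.

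*Proof.* Let $m=n$, let each bidder want one unit, and put $\eta=1/\ln^2n$. Label each bidder independently *wide* with probability $\eta$, and *narrow* otherwise. Wide values are uniform on $[n,n+1]$, and narrow values are uniform on $[n+1-\eta,n+1]$.

With probability $1-o(1)$ there are at most $2\eta n$ wide bidders. Pricing at the bottom of each support then gives $\Delta\le2\eta n$, so the allowed loss is $o(n)$. Say that the learner *succeeds* if there are at most $2\eta n$ wide bidders and its loss is at most $n/800$. It suffices to bound the success probability by $0.51+o(1)$.

Let $I$ be the set of bidders whose samples all lie in the narrow interval. It contains every narrow bidder, so $|I|=(1-o(1))n$ with probability $1-o(1)$. Given the samples and the returned mechanism, members of $I$ are independently wide with probability

$$\gamma=\frac{\eta^{N+1}}{\eta^{N+1}+1-\eta}\ge n^{-1/2}.$$

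Keep the mechanism fixed, and relabel a uniformly random member of $I$ as wide. A labeling with $k$ wide members of $I$ has its probability multiplied by $k/(\gamma|I|)$. So the conditional law changes by at most $(\gamma|I|)^{-1/2}=o(1)$ in total variation.

Consider a successful labeling. Let $\pi_i$ be the probability that bidder $i$ is served at value $n+1/2$. It does not depend on his own label. A narrow bidder has expected utility at least $\pi_i/4$, so at most $n/100$ narrow bidders have $\pi_i\ge1/2$.

If any other narrow bidder is relabeled, he goes unserved with probability at least $1/4$, and the inefficiency is at least $n/4$. Therefore

$$\Pr[\text{failure}]\ge(0.99-o(1))\Pr[\text{success}]-o(1),$$

which gives the claim. □

Finally, log-concavity cannot be replaced by a tail condition.

**Proposition 7.3:** For $n=m=1$ and any $N$, no learner using $N$ samples has loss $O(\Delta\log(2W/\Delta))$ with probability $2/3$ on every distribution supported in $[0,1]$.

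*Proof.* Compare the point mass at $1$, for which $\Delta=0$, with the law that moves mass $1/(4N)$ to $1-\eta$, for which $\Delta\le\eta$. As in Theorem 7.1, a single mechanism would have to meet both bounds.

Zero loss on the first instance forces zero utility at value $1$, and hence $\pi(1-\eta)=0$. The loss on the second instance is then at least $(1-\eta)/(4N)$, while the allowed loss tends to zero with $\eta$. □

Our benchmark, like the mechanisms considered in [1], is truthful for all reports of the other bidders. We leave open whether Theorem 6.3 holds when $\Delta$ is defined using Bayesian incentive compatible mechanisms.

## VIII. References

1) D. Fotakis, E. Soumalias, P. Patsilinakos. Working Paper on Revenue Maximization in Generalized Deferred-Acceptance Auctions.
2) P. Milgrom, I. Segal. Deferred-Acceptance Auctions and Radio Spectrum Reallocation. EC 2014.
3) V. Gkatzelis, E. Markakis, T. Roughgarden. Deferred-Acceptance Auctions for Multiple Levels of Service. EC 2017.
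4) S. Li. Obviously Strategy-Proof Mechanisms. American Economic Review, 2017.
5) S. Ron, D. Schoepflin. On the Power of Randomization for Obviously Strategy-Proof Mechanisms. arXiv:2502.11148.
6) C. Guo, Z. Huang, X. Zhang. Settling the Sample Complexity of Single-Parameter Revenue Maximization. STOC 2019.
7) Y. Cai, C. Daskalakis. Learning Multi-item Auctions with (or without) Samples. FOCS 2017.
8) Y. Gonczarowski, S. M. Weinberg. The Sample Complexity of Up-to-ε Multi-Dimensional Revenue Maximization. Journal of the ACM, 2021.
9) R. Ghuge, S. Singla, Y. Wang. Single-Sample and Robust Online Resource Allocation. arXiv:2505.02963.
10) A. Cristi, J. Zhang. An Optimal Single-Sample Prophet Inequality for XOS Valuations. arXiv:2612.38511.
11) M. Armstrong. Price Discrimination by a Many-Product Firm. Review of Economic Studies, 1999.
12) Y. Bakos, E. Brynjolfsson. Bundling Information Goods: Pricing, Profits, and Efficiency. Management Science, 1999.
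13) M. Frick, R. Iijima, Y. Ishii. Multidimensional Screening with Precise Seller Information. Working paper.
14) P. Kleer, J. van Leeuwaarden, D. Noordenbos. Personalised versus Posted Pricing from Samples. arXiv:2609.28181.
15) Y. Huang. A Bulow-Klemperer Theorem for Bundling and Improved Approximation Bounds for Simple Auctions. arXiv:2610.24973.
16) C. Borell. Convex Measures on Locally Convex Spaces. Arkiv för Matematik, 1974.
17) L. Lovász, M. Simonovits. Random Walks in a Convex Body and an Improved Volume Algorithm. Random Structures & Algorithms, 1993.
18) M. Fradelizi, O. Guédon. The Extreme Points of Subsets of s-Concave Probabilities and a Geometric Localization Theorem. Discrete & Computational Geometry 31, 327–335, 2004.
19) P. Massart. The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality. Annals of Probability, 1990.
20) P. Azar, R. Kleinberg, S. M. Weinberg. Prophet Inequalities with Limited Information. SODA 2014.
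21) S. Bobkov. Extremal Properties of Half-Spaces for Log-Concave Distributions. Annals of Probability, 1996.
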